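\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{^{\prime}}
\renewcommand{\b}[1]{\boldsymbol{#1}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newtheorem{theo}{Theorem}

\begin{document}

\title{Limits of conditional inference for panel logit models\\
with state dependence and discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The dynamic logit model and the quadratic exponential model
by which Bartolucci \& Nigro approximate it describe the same decision
maker, with discount factor $\de$ equal to 0 and to 1 respectively. In
both models the fixed effects can be eliminated. We ask whether this can be done for any
value in between, and show that it cannot. For every $0<\de<1$, every
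panel length and every covariate path, a model with state dependence
has no moment condition free of the fixed effects, and with bounded
covariates point identification fails. We then
determine how much is lost as $\de$ approaches 1. Under rank
conditions, the width of the identified set is of exact order $1-\de$
for the regression coefficients. For the state dependence parameter it
is of order $1-\de$ with two or three periods and $(1-\de)^2$ with
four or more. The conditional estimator based on the total scores has
bias of order $1-\de$, and a closed form correction attains the
order $(1-\de)^2$. Moment conditions also fail to exist when the
horizon is infinite and the covariate is a Gaussian autoregression.
\end{abstract}

\newpage

\section{Introduction}
People who worked last year tend to work this year, and firms that
exported tend to go on exporting. Since Heckman (1981), panel data
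have been used to separate the part of this persistence which is
caused by the earlier choice, the {\em state dependence}, from the
part which reflects permanent differences between individuals. State
dependence is commonly attributed to a cost of switching. Someone who
faces such a cost has a reason to look ahead, so it matters whether
the methods that control for unobserved heterogeneity survive when
individuals do so.

For binary responses these methods have mostly been developed for the
dynamic logit model, in which individuals do not look ahead.
Chamberlain (1985) and Honor\'e \& Kyriazidou (2000) removed the
individual effect by conditioning, when covariates are absent or
coincide in two periods. Kitazawa (2022) and Honor\'e \& Weidner
(2025) found moment conditions which remove it for arbitrary
covariates, an instance of the functional differencing of Bonhomme
(2012). The theory now covers longer lags, sharp identified sets and
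multinomial responses (Dano, 2023; Dobronyi, Gu, Kim \& Russell, 2026;
Dano, Honor\'e \& Weidner, 2026). For forward-looking individuals the
closest work is that of Aguirregabiria, Gu \& Luo (2021). In a
stationary model with infinite horizon they identify switching costs
by conditioning, using spells in which the covariates stay constant.
Their analysis concerns sufficient statistics, and does not tell us
whether the more recent moment conditions have a forward-looking
counterpart.

Bartolucci \& Nigro (2007) took another route. From a Taylor expansion
of the dynamic logit likelihood they obtained a {\em quadratic
exponential model}, in which the {\em total score} is sufficient for the
individual effect whatever the covariates (see also Bartolucci \&
Nigro, 2010, 2012). Their Theorem 1 computes the transition
probabilities of this model by a backward recursion. That recursion is
the Bellman equation of an individual who pays a switching cost and
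does not discount the future. The same individual, if myopic, follows
the dynamic logit model. Their two models are thus the ends, $\de=1$
and $\de=0$, of a family indexed by the discount factor, and the
individual effect can be eliminated at both ends.

In this paper we ask what can be done between the ends, a question
which to our knowledge has not been considered. We first prove that
exact elimination is impossible. If $0<\de<1$ and there is state
dependence, the probabilities of the $2^T$ response configurations are
linearly independent functions of the individual effect. There are no
exceptional discount factors, panel lengths or covariate values. This
excludes informative sufficient statistics and moment conditions
alike, and it implies that point identification fails when the covariates
are bounded.

We then show that conditioning on the total score is nevertheless
close to the best one can do for patient individuals. Under rank
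conditions we find the exact order at which the identified set shrinks
as $\de\to1$. For the regression coefficients it is $1-\de$, and the
bias of the estimator of Bartolucci \& Nigro is of no larger order. For
the state dependence parameter the order improves to $(1-\de)^2$ when
$T\geq4$, and a simple correction of their estimator attains it.
Further periods do not improve either exponent.

Section 2 recalls the two known models. Section 3 introduces
discounting and gives the impossibility results, and Section 4 deals
with discount factors close to 1. Other assumptions on the horizon and
on expectations are treated in Section 5, and Section 6 concludes. All
proofs are in the Appendix.

\section{Dynamic logit and quadratic exponential models}
We begin with the notation and with what is known about the two
models.

\subsection{Basic setting}
For each of $n$ independent and identically distributed individuals we
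observe an initial response $y_0\in\{0,1\}$, a configuration
$\b y=(y_1,\ldots,y_T)\in\{0,1\}^T$ with $T\geq2$, and strictly
exogenous covariates $\b X=(\b x_1,\ldots,\b x_T)$. The individual
index $i$ is shown only where needed. The individual effect
$\al\in\mathbb R$ has an unknown conditional distribution
$F(\cdot|\b X,y_0)$, and the structural parameters are
$\bth=(\bbe\tr,\ga)\tr$. With sums over $t=1,\ldots,T$, let
\[
y_+=\sum_ty_t,\qquad y_*=\sum_ty_{t-1},\qquad
y_\times=\sum_ty_{t-1}y_t,
\]
\[
\b u(\b y)=\Big(\sum_ty_t\b x_t\tr,\;y_\times-y_*/2\Big)\tr .
\]
Given $\al$, $\b X$ and $y_0$, the dynamic logit model is
\begin{equation}
p(\b y|\al,\b X,y_0)=\prod_t
\frac{\exp[y_t(\al+\b x_t\tr\bbe+y_{t-1}\ga)]}
{1+\exp(\al+\b x_t\tr\bbe+y_{t-1}\ga)},\label{dl}
\end{equation}
and the quadratic exponential model of Bartolucci \& Nigro (2007) is
\begin{equation}
p^*(\b y|\al,\b X,y_0)\propto\exp[y_+\al+\b u(\b y)\tr\bth].\label{qe}
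\end{equation}

\subsection{Eliminating the individual effect}
Fix $\bth$, $\b X$ and $y_0$. A {\em moment function} is a function
$m(\b y)$, which may depend on these quantities, whose expected value
given $\al$ is zero for all $\al$. The score of any conditional
likelihood which is free of $\al$ is a moment function. Nonzero moment
functions exist precisely when the $2^T$ probabilities are linearly
dependent as functions of $\al$.

Under (\ref{dl}) with $\ga\neq0$, the moment functions form a space of
dimension $2^T-2T$ (Honor\'e \& Weidner, 2025; Kruiniger, 2020; Dano,
2023). Under (\ref{qe}) the dimension is $2^T-T-1$, and all of them
come from the conditional distribution
\begin{equation}
p^*(\b y|\b X,y_0,y_+)=\frac{\exp[\b u(\b y)\tr\bth]}
{\sum_{\tilde{\b y}:\tilde y_+=y_+}\exp[\b u(\tilde{\b y})\tr\bth]}.
\label{cond}
\end{equation}
We write $\hat{\bth}=(\hat{\bbe}\tr,\hat\ga)\tr$ for the maximizer of
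the likelihood built on (\ref{cond}). This is the basic conditional
estimator of Bartolucci \& Nigro (2007).

\section{Discounted model}
This section places the two models in one family and shows that they
are its only members, in the presence of state dependence, from which
$\al$ can be eliminated.

\subsection{Definition and relation with the two models}
An individual who chose $j\in\{0,1\}$ at time $t-1$ and chooses
$y\in\{0,1\}$ at time $t$ receives
\begin{equation}
y(\al+\b x_t\tr\bbe)+\ga j(y-1/2)+\eta_t(y).\label{payoff}
\end{equation}
Since $\ga j(y-1/2)=\ga y/2-(\ga/2)1\{y\neq j\}$, this is a model with
switching cost $\ga/2$. As in Rust (1987), the shocks $\eta_t(y)$ have
the type I extreme value distribution, are independent of each other
and of $(\al,\b X,y_0)$, and are revealed at time $t$. The individual
knows $\al$ and $\b X$, and maximizes the expected sum of the payoffs
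up to time $T$, discounted by $\de\in[0,1]$.

Let $e_t$ be the value of entering period $t$ in state 1 minus that of
entering it in state 0, so that $e_{T+1}=0$, and define
\begin{equation}
h_t=\al+\b x_t\tr\bbe+\de e_{t+1},\qquad
f(h)=\log\frac{1+\exp(h+\ga)}{1+\exp(h)}-\frac\ga2.\label{rec}
\end{equation}

\begin{theo}
We have $e_t=f(h_t)$ and $|e_t|\leq|\ga|/2$ for $t=1,\ldots,T$. The
distribution of the responses is
\begin{equation}
p_\de(\b y|\al,\b X,y_0)=\kappa\exp\Big[y_+\al+\b u(\b y)\tr\bth
-(1-\de)\sum_{t<T}y_te_{t+1}\Big],\label{main}
\end{equation}
where $\kappa=\exp(-y_0e_1)/\prod_t[1+\exp(h_t)]$. It equals
(\ref{dl}) when $\de=0$ and (\ref{qe}) when $\de=1$.
\end{theo}

This is an elementary computation, and the case $\de=1$ has
precedents. Bartolucci \& Nigro (2010) read the extra term in the
transition logit of their model as an effect of the present choice on
future utility. The fact that undiscounted sequential logit choice
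gives a logit over whole paths is known in route choice (Fosgerau,
Frejinger \& Karlstr\"om, 2013). What we need from (\ref{main}) is the
form of the departure from (\ref{qe}): it is linear in $\b y$, with
coefficients which are of order $1-\de$ and depend on $\al$ in a
nonlinear way.

\subsection{Nonexistence of moment conditions}
\begin{theo}
Let $0<\de<1$ and $\ga\neq0$. For every $T$, $\bbe$, $\b X$ and $y_0$,
the $2^T$ functions $\al\mapsto p_\de(\b y|\al,\b X,y_0)$ are linearly
independent on every interval of positive length. In particular, the
only moment function is $m=0$.
\end{theo}

For $\ga\neq0$ the number of independent moment conditions is
therefore
\[
2^T-2T\ \mbox{ if }\de=0,\qquad 0\ \mbox{ if }0<\de<1,\qquad
2^T-T-1\ \mbox{ if }\de=1.
\]
At the two ends the probabilities are rational functions of
$\exp(\al)$ with a common denominator, whose degree grows linearly in
$T$. They are eventually too many to be independent. In between, each
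step of the recursion takes a non-integer power. The proof shows that
this power never lies in the field generated by the later periods, so
that each step doubles the dimension of the span.

Theorem 2 applies even without covariates. This does not conflict with
Aguirregabiria, Gu \& Luo (2021), since $e_t$ is then constant over
time in their stationary model, whereas here it varies with the
distance from the horizon.

\subsection{Failure of point identification}
Besides the law of $(\b X,y_0)$, the data reveal
\[
P(\b y)=\int p_\de(\b y|\al,\b X,y_0)\,dF(\al|\b X,y_0)
\]
for almost every $(\b X,y_0)$. The {\em identified set} $\Theta_I$
consists of the values $\bar{\bth}$ which give the same probabilities
with some conditional distribution $\bar F$. We treat $\de$ as known,
which can only make this set smaller. We use the following condition.
\begin{itemize}
\item[(A1)] The support of $\b X$ is compact. There are a compact
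interval $J$ of positive length and $\lambda>0$ such that, for all
$(\b X,y_0)$, the measure $F(\cdot|\b X,y_0)$ is at least $\lambda$
times Lebesgue measure on $J$.
\end{itemize}
Its second part holds, for instance, if $\al$ is conditionally Normal
with bounded mean and constant variance.

\begin{theo}
Let $0<\de<1$ and $\ga\neq0$. Under (A1), $\Theta_I$ contains a
neighborhood of $\bth$.
\end{theo}

Hence no element of $\bth$ has an estimator which is consistent for
all $F$, however long the panel. The passage from linear independence
to lack of identification follows an idea used by Chamberlain (2010)
for non-logistic errors and by Bonhomme, Dano \& Graham (2023) for
predetermined covariates. Here the errors are logistic and the
covariates are strictly exogenous.

\section{Inference when the discount factor is close to one}
Discount factors used in applications are usually near 1. We now
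measure the size of $\Theta_I$ in this case and compare it with the
bias of the conditional estimator.

\subsection{Explicit bounds}
Let $\b1_t$ be the configuration whose only 1 is at time $t$ and, for
$t<T$, let
\[
\b d_t=\b u(\b1_t)-\b u(\b1_T)
=\big((\b x_t-\b x_T)\tr,\;y_01\{t=1\}-1/2\big)\tr .
\]
When $T\geq4$ we also use the configurations
\begin{align*}
\b y^{(1)}&=(1,1,0,0,0,\ldots,0),&\b y^{(2)}&=(0,0,1,1,0,\ldots,0),\\
\b y^{(3)}&=(1,0,1,0,0,\ldots,0),&\b y^{(4)}&=(0,1,0,1,0,\ldots,0).
\end{align*}
They all have total score 2, and they satisfy
\begin{equation}
\begin{gathered}
\b y^{(1)}+\b y^{(2)}=\b y^{(3)}+\b y^{(4)},\\
\b u(\b y^{(1)})+\b u(\b y^{(2)})-\b u(\b y^{(3)})-\b u(\b y^{(4)})
=(\b0\tr,2)\tr .
\end{gathered}\label{balance}
\end{equation}

\begin{theo}
For all $\de\in[0,1]$, $\bth$, $F$, $\b X$ and $y_0$,
\begin{equation}
\left|\log\frac{P(\b1_t)}{P(\b1_T)}-\b d_t\tr\bth\right|
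\leq\frac{(1-\de)|\ga|}2,\qquad t<T,\label{b1}
\end{equation}
and, if $T\geq4$,
\begin{equation}
\left|\frac12\log\frac{P(\b y^{(1)})P(\b y^{(2)})}
{P(\b y^{(3)})P(\b y^{(4)})}-\ga\right|
\leq\frac{(1-\de)^2\ga^2}2.\label{b2}
\end{equation}
\end{theo}

With $\de=0.95$ and $\ga=1$, for example, the two bounds are $0.025$
and $0.00125$, whatever the heterogeneity. The same proof applies if
the discount factor varies between individuals in the interval
$[\de,1]$.

\subsection{Exact order of the identified set}
These bounds use very few of the $2^T$ probabilities, and one might
expect a longer panel to cancel further powers of $1-\de$. The next
Theorem shows that it does not. It involves two rank conditions.
\begin{itemize}
\item[(A2)] The matrix $E(\sum_{t<T}\b d_t\b d_t\tr)$ is nonsingular.
\item[(A3)] For $\de=1$ and every $\b X$ in the support, the functions
$1,e_2,\ldots,e_T$ of $\al$ are linearly independent.
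\end{itemize}
Condition (A2) holds if no nonzero linear combination of the
covariates is time-invariant and both values of $y_0$ have positive
probability given $\b X$. Set $r=1$ if $T\leq3$ and $r=2$ if $T\geq4$,
and let
\[
B_\de(k)=\{\bar{\bth}:\ \|\bar{\bbe}-\bbe\|\leq k(1-\de),\
|\bar\ga-\ga|\leq k(1-\de)^r\}.
\]

\begin{theo}
Fix $T$, $\bth$ with $\ga\neq0$, the law of $(\b X,y_0)$, $J$ and
$\lambda$. There are $k_1,k_2>0$ and $\de_0<1$ such that, for all
$\de\in(\de_0,1)$ and all $F$ for which (A1) holds:
\begin{enumerate}
\item[(i)] under (A2), $\Theta_I\subseteq B_\de(k_2)$;
\item[(ii)] under (A3), $\Theta_I\supseteq B_\de(k_1)$, and each point
of $B_\de(k_1)$ reproduces the data with an $\bar F$ which satisfies
(A1) with $\lambda/2$ in place of $\lambda$.
\end{enumerate}
Condition (A3) holds whenever $T\leq4$ or $\ga<0$. For any $T$ and
$\bbe$, if $\b X$ has finite support, it holds for all but finitely
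many $\ga$.
\end{theo}

The exponents can be read from (\ref{main}). Averaging over $\al$ for
a given total score produces main effects of order $1-\de$ and two-way
interactions of order $(1-\de)^2$. A change in $\bbe$ is a change in
the main effects, and a change in $\ga$ also alters the interactions.
For $T\leq3$ interactions cannot be told apart from main effects once
the total score is fixed. The proof of (ii) shows that a change in $F$
can reproduce these changes exactly, and not only to leading order.

We do not know whether (A3) can fail for some $\ga>0$ when $T\geq5$.
Note also that the constants depend on $T$, so that longer panels may
narrow the set although they leave the exponents unchanged.

\subsection{Conditional estimator and its correction}
For $T\geq4$, define the corrected estimator
\begin{equation}
\check\ga=\hat\ga+\frac12\log\frac{W_1W_2}{W_3W_4},\qquad
W_j=\frac1n\sum_i1\{\b y_i=\b y^{(j)}\}
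\exp[-\b u_i(\b y_i)\tr\hat{\bth}],\label{corr}
\end{equation}
where $\b u_i$ is computed from $\b X_i$ and $y_{i0}$. Like
$\hat{\bth}$, it needs neither the value of $\de$ nor any smoothing
over the covariates.

\begin{theo}
Under (A1) and (A2) there are $k_3$ and $\de_0<1$ such that, for
$\de\in(\de_0,1]$, the estimators converge in probability as
$n\to\infty$, and
\[
\|\mathrm{plim}\,\hat{\bth}-\bth\|\leq k_3(1-\de),\qquad
|\mathrm{plim}\,\check\ga-\ga|\leq k_3(1-\de)^2,
\]
the second statement being for $T\geq4$. The constants are uniform
over $\bth$ in a bounded set and over $F$ satisfying (A1) with given
$J$ and $\lambda$.
\end{theo}

Under (A3) these orders cannot be improved. All the points of
$B_\de(k_1)$ generate the same data, so the probability limit of any
estimator misses $\bar{\bbe}$ by at least $k_1(1-\de)$ at one of them,
and misses $\bar\ga$ by at least $k_1(1-\de)^r$ at one of them. Thus
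$\hat{\bbe}$ has the optimal order of worst-case bias for every $T$.
The same is true of $\hat\ga$ for $T\leq3$ and of $\check\ga$ for
$T\geq4$. This is a statement about bias only: (\ref{corr}) uses four
configurations, and we make no claim about its variance.

\section{Extensions}
So far the panel has ended at the planning horizon and the covariates
have been known in advance. Neither assumption is responsible for the
absence of moment conditions.

\subsection{Panels which end before the horizon}
Suppose that individuals plan up to a finite time $H>T$. A function of
$(y_1,\ldots,y_T)$ is also a function of $(y_1,\ldots,y_H)$, so
Theorem 2, applied with $H$ periods, shows that there is no nonzero
moment function. Likewise, parameter values which give the same law to
the data for $H$ periods give the same law to the first $T$ of them.
Theorem 3 therefore remains true, with (A1) imposed on the whole
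covariate path.

\subsection{Infinite horizon and uncertain covariates}
Now let the horizon be infinite and $0<\de<1$. The payoff is
(\ref{payoff}), with a scalar covariate which follows
\[
x_{t+1}=\phi x_t+\sigma\xi_{t+1},\qquad|\phi|<1,\quad\sigma>0.
\]
The $\xi_t$ are independent standard Normal variables, independent of
$\al$, of the initial conditions and of the payoff shocks. The
individual knows this law and sees $x_t$ at time $t$. The computation
behind Theorem 1 shows that the responses follow (\ref{dl}) with
$\al+x_t\be$ replaced by $h(\al,x_t)$, where
\begin{equation}
h(\al,x)=\al+x\be+\de E\{f[h(\al,\phi x+\sigma\xi)]\}.\label{stat}
\end{equation}
Since $f$ is bounded and $|f'|<1$, this equation has a unique solution
by the contraction principle.

\begin{theo}
If $\be$, $\ga$ and $\phi$ are all nonzero then, for every $T$ and
$y_0$ and for Lebesgue almost every $(x_1,\ldots,x_T)$, this model has
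no nonzero moment function.
\end{theo}

None of the three conditions can be dropped. If $\be\ga\phi=0$, then
$h(\al,x)$ is a function of $\al$ plus $x\be$, so that we are back to
(\ref{dl}) with a relabelled individual effect and the known moment
conditions apply. The constant covariate spells used by
Aguirregabiria, Gu \& Luo (2021) lie in the exceptional null set, and
for this reason we do not assert an analogue of Theorem 3 here.

\section{Conclusions}
In the family which joins the dynamic logit model to its quadratic
exponential approximation, state dependence can be separated exactly
from unrestricted heterogeneity only if individuals are completely
myopic or completely patient. For all other discount factors there are
no moment conditions, and with bounded covariates one must settle for
bounds.

The results also give the conditional estimator of Bartolucci \& Nigro
a justification which differs from the original one. It was derived by
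expanding a myopic model around zero values of the parameters. For
patient individuals it is accurate without $\al$, $\bbe$ or $\ga$
being small, and under the rank conditions its bias has the best
possible order, once $\hat\ga$ is corrected as in (\ref{corr}) when
$T\geq4$. We have not studied finite sample behavior, the dependence
of the constants on $T$, or responses with more than two categories.

\section*{Appendix}
Throughout, $\eps=1-\de$, $c=\exp(\ga)$ and $D=d/d\al$. We use the
following positive real analytic functions of $\al$:
\[
z=\exp(\al),\qquad w_t=\exp(h_t),\qquad
R_t=\frac{1+cw_t}{1+w_t},\qquad\rho_t=R_t^\de .
\]

\noindent{\sc Proof of Theorem 1.} Let $V_t(j)$ be the expected value
of entering period $t$ in state $j$, with $V_{T+1}=0$. Up to an
additive constant, the extreme value assumption gives
\begin{align*}
V_t(j)&=\log\sum_{y=0}^1\exp[y(\al+\b x_t\tr\bbe)+\ga j(y-1/2)
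+\de V_{t+1}(y)]\\
&=\de V_{t+1}(0)-\ga j/2+\log[1+\exp(h_t+\ga j)],
\end{align*}
and the log-odds of choosing 1 are $h_t+\ga j$. Hence
$e_t=V_t(1)-V_t(0)=f(h_t)=\log R_t-\ga/2$. The bound follows because
$R_t$ lies between 1 and $c$. Moreover,
\[
\frac{\exp[y_t(h_t+\ga y_{t-1})]}{1+\exp(h_t+\ga y_{t-1})}
=\frac{\exp[y_th_t+\ga y_{t-1}y_t-y_{t-1}(e_t+\ga/2)]}{1+\exp(h_t)}.
\]
Multiplying over $t$ and using
$\sum_ty_{t-1}e_t=y_0e_1+\sum_{t<T}y_te_{t+1}$ gives (\ref{main}),
which is (\ref{qe}) for $\de=1$. For $\de=0$ we have
$h_t=\al+\b x_t\tr\bbe$, which gives (\ref{dl}).\vspace*{0.5cm}

\noindent{\sc Proof of Theorem 2.} The functions are real analytic, so
it suffices to prove independence on $\mathbb R$. By Theorem 1 there
are positive constants $a_t$ such that
\begin{equation}
w_T=a_Tz,\qquad w_t=a_tz\rho_{t+1}\quad(t<T).\label{wrec}
\end{equation}
Inside the field of fractions of the complex-valued real analytic
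functions on $\mathbb R$, define $K_T=\mathbb C(z)$ and
$K_{t-1}=K_t(\rho_t)$. Then $w_t$ and $R_t$ belong to $K_t$. We shall
prove that
\begin{equation}
\rho_t\notin K_t,\qquad t=2,\ldots,T.\label{key}
\end{equation}

To see that this is enough, let $v_T=z$ and
$v_t=z\rho_{t+1}/R_{t+1}$ for $t<T$. By (\ref{main}), the probability
of $\b y$ is a nonzero constant times $\kappa\prod_tv_t^{y_t}$. The
functions 1 and $v_T$ are independent. Suppose that the products
$\prod_{s>t}v_s^{y_s}$, which lie in $K_{t+1}$, are independent over
$\mathbb C$. A relation between the products
$\prod_{s\geq t}v_s^{y_s}$ has the form $A+Bv_t=0$, where $A$ and $B$
are linear combinations of the former products. By (\ref{key}),
$v_t\notin K_{t+1}$. Hence $A=B=0$ and the relation is trivial.
Backward induction gives the Theorem.

We prove (\ref{key}) separately for rational and irrational $\de$.
\begin{itemize}
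\item ({\em Rational $\de$}) Let $\de=p/q$ in lowest terms, so that
$q\geq2$. Since $\rho_t^q=R_t^p$, each $K_t$ is a finite extension of
$\mathbb C(z)$, and so is the field of meromorphic functions on a
compact Riemann surface. For a nonconstant $g\in K_t$, let $\deg_tg$
be its number of zeros on this surface, counted with multiplicity.
This equals $[K_t:\mathbb C(g)]$. It is therefore unchanged by a
M\"obius transformation of $g$, and
$\deg_{t-1}g=[K_{t-1}:K_t]\deg_tg$.

We show by backward induction that (a) $\deg_tw_t$ is coprime to $q$,
and (b) $w_t$ has a zero at every zero of $z$ and a pole at every pole
of $z$. Both are clear for $t=T$. Assume them for $t$, and let
$N=\deg_tw_t$ and $d=[K_{t-1}:K_t]\leq q$. As $c\neq1$, $R_t$ is a
M\"obius transformation of $w_t$, so $\deg_tR_t=N$. Counting zeros in
$\rho_t^q=R_t^p$ gives
\[
q\deg_{t-1}\rho_t=p\,d\,N.
\]
Since $pN$ is coprime to $q$, we obtain $d=q$ and
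$\deg_{t-1}\rho_t=pN$. In particular (\ref{key}) holds for $t$.

By (b), $R_t$ equals 1 at the zeros of $z$ and $c$ at its poles, so
$\rho_t$ is finite and nonzero at all these points. There is thus no
cancellation in $w_{t-1}=a_{t-1}z\rho_t$. This gives (b) for $t-1$,
and also
\[
\deg_{t-1}w_{t-1}=q\deg_tz+pN,
\]
which is coprime to $q$.

\item ({\em Irrational $\de$}) We show by backward induction that
$\rho_t$ is transcendental over $K_t$. The argument is a comparison of
residues of the kind usual in differential algebra (Rosenlicht, 1972).
Since $Dz=z$ and $D\rho_t=\de\rho_tDR_t/R_t$, every $K_t$ is closed
under $D$.

Write $w=w_t$, and let $L=\mathbb C$ if $t=T$ and $L=K_{t+1}$
otherwise. By (\ref{wrec}) and the induction hypothesis, $K_t=L(w)$
with $w$ transcendental over $L$. We have $Dw=\ell w$, where
$\ell=Dh_t$ equals 1 if $t=T$ and $1+\de DR_{t+1}/R_{t+1}$ otherwise.
Thus $\ell\in L$, and $\ell\neq0$ because $h_t-\al$ is bounded. It
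follows that $D$ maps $L[w]$ into itself, and that
$D\rho_t=\omega\rho_t$ with
\[
\omega=\de\ell\left(\frac{cw}{1+cw}-\frac w{1+w}\right).
\]
Suppose that $\rho_t$ is algebraic over $K_t$, with minimal equation
$\rho_t^N+\sum_{j<N}b_j\rho_t^j=0$, where $b_0\neq0$. Differentiating
and subtracting $N\omega$ times the equation gives
\[
\sum_{j<N}[Db_j+(j-N)\omega b_j]\rho_t^j=0.
\]
By minimality, $Db_0/b_0=N\omega$. Write $b_0=(1+w)^MA/B$, with $M$ an
integer and $A,B\in L[w]$ not vanishing at $w=-1$. Then
\[
\frac{M\ell w}{1+w}+\frac{DA}A-\frac{DB}B=N\omega
\]
is an identity in $L(w)$. Multiply by $1+w$ and set $w=-1$. Since
$c\neq1$ and $\ell\neq0$, we find $M=-N\de$, which is impossible for
irrational $\de$.
\end{itemize}\vspace*{0.3cm}

\noindent{\sc Proof of Theorem 3.} We start with two facts which are
used again below.

First, the partial derivatives of $f$ with respect to $h$ and $\ga$
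are bounded by 1 in absolute value. By the recursion, $h_t$, $e_t$ and
$\log\kappa$ have bounded derivatives with respect to $\bth$. Also,
$h_t-\al$ is bounded, and hence so is $\kappa\exp(s\al)$ for
$0\leq s\leq T$. These bounds are uniform over $\al\in\mathbb R$,
$\de\in[0,1]$, $(\b X,y_0)$ in the support and $\bth$ in a bounded
set.

Second, let $\b\psi$ be a vector of continuous functions which are
linearly independent on $J$, so that
$\b G=\int_J\b\psi\b\psi\tr d\al$ is nonsingular. For any vector
$\b b$, the function
\begin{equation}
g(\al)=1\{\al\in J\}\,\b\psi(\al)\tr\b G^{-1}\b b\label{pert}
\end{equation}
satisfies $\int\b\psi g\,d\al=\b b$.

Now let $\b\psi(\al;\bar{\bth})$ be the vector of the $2^T$
probabilities, with $\bar{\bth}$ in a closed ball around $\bth$ on
which $\bar\ga\neq0$. By Theorem 2, continuity and compactness,
$\b G^{-1}$ is bounded uniformly in $\bar{\bth}$, $\b X$ and $y_0$.
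Take
\[
\b b=\int[\b\psi(\al;\bth)-\b\psi(\al;\bar{\bth})]\,dF(\al|\b X,y_0).
\]
By the first fact, $\|\b b\|$ is at most a constant times
$\|\bar{\bth}-\bth\|$. For $\bar{\bth}$ close enough to $\bth$ we
therefore have $|g|\leq\lambda$, and $d\bar F=dF+g\,d\al$ is a
nonnegative measure, measurable in $(\b X,y_0)$. By construction
$\int\b\psi(\al;\bar{\bth})d\bar F=\int\b\psi(\al;\bth)dF$. Summing
the elements of this identity shows that $\bar F$ has mass 1, so that
$\bar{\bth}\in\Theta_I$.\vspace*{0.5cm}

\noindent{\sc Proof of Theorem 4.} By (\ref{main}), the ratio between
the probabilities of $\b1_t$ and $\b1_T$ given $\al$ is
$\exp(\b d_t\tr\bth-\eps e_{t+1})$. Since $|e_{t+1}|\leq|\ga|/2$,
integration over $\al$ gives (\ref{b1}).

Let $Z_j=\sum_{t<T}y_t^{(j)}e_{t+1}$, and let $\tilde E$ be the
expectation under the probability measure proportional to
$\kappa\exp(2\al)dF$. Up to a factor which does not depend on $j$,
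$P(\b y^{(j)})$ equals
$\exp[\b u(\b y^{(j)})\tr\bth]\,\tilde E\exp(-\eps Z_j)$. For a random
variable $U$ with values in an interval of length $l$, Jensen's
inequality and the lemma of Hoeffding (1963) give
\begin{equation}
0\leq\log\tilde E\exp(U)-\tilde EU\leq l^2/8.\label{hoef}
\end{equation}
As $|Z_j|\leq|\ga|$, the quantity
$\log\tilde E\exp(-\eps Z_j)+\eps\tilde EZ_j$ lies in
$[0,\eps^2\ga^2/2]$. By (\ref{balance}), $Z_1+Z_2=Z_3+Z_4$. The
logarithm in (\ref{b2}) thus differs from $2\ga$ by at most
$\eps^2\ga^2$.\vspace*{0.5cm}

\noindent{\sc Proof of Theorem 5.} We write $C$ for constants which do
not depend on $\de$, $F$, $\bar{\bth}$, $k_1$, $\b X$ or $y_0$.
\begin{itemize}
\item ({\em Outer bound}) If $\bar{\bth}\in\Theta_I$, Theorem 4 holds
for both $\bth$ and $\bar{\bth}$ with the same $P$. By (\ref{b1}),
$|\b d_t\tr(\bar{\bth}-\bth)|\leq\eps(|\ga|+|\bar\ga|)/2$ almost
surely, and (A2) gives
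\[
\|\bar{\bth}-\bth\|\leq C\eps(2|\ga|+\|\bar{\bth}-\bth\|).
\]
For small $\eps$ this implies $\|\bar{\bth}-\bth\|\leq C\eps$. If
$T\geq4$, (\ref{b2}) then gives
$|\bar\ga-\ga|\leq\eps^2(\ga^2+\bar\ga^2)/2\leq C\eps^2$.

\item ({\em Inner bound}) The proof has four steps.
\begin{enumerate}
\item[(a)] {\em An exact expansion.} For $t<T$ let
$\nu_t=[\exp(-\eps e_{t+1})-1]/\eps$, extended by continuity as
$-e_{t+1}$ at $\eps=0$. For $S\subseteq\{1,\ldots,T-1\}$ and
$0\leq s\leq T$ let
\[
y_S=\prod_{t\in S}y_t,\qquad
\psi_{s,S}(\al;\bth)=\kappa z^s\prod_{t\in S}\nu_t.
\]
Since $\exp(-\eps y_te_{t+1})=1+\eps y_t\nu_t$, (\ref{main}) becomes
\begin{equation}
p_\de(\b y|\al,\b X,y_0)=\exp[\b u(\b y)\tr\bth]
\sum_S\eps^{|S|}y_S\,\psi_{y_+,S}(\al;\bth).\label{expand}
\end{equation}
Put $\mu_{s,S}(\bar{\bth})=\int\psi_{s,S}(\al;\bar{\bth})dF$ and
$M_s=\sum_S\eps^{|S|}\mu_{s,S}(\bth)y_S$, so that
\[
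P(\b y)=\exp[\b u(\b y)\tr\bth]M_{y_+}(\b y).
\]
By the first fact in the proof of Theorem 3, the $\psi_{s,S}$ are
uniformly bounded and Lipschitz in the parameter. Hence
$|\mu_{s,S}(\bth)|\leq C$ and, for $\|\bar{\bth}-\bth\|\leq1$,
$|\mu_{s,S}(\bar{\bth})-\mu_{s,S}(\bth)|\leq C\|\bar{\bth}-\bth\|$.

\item[(b)] {\em Independence at $\de=1$.} Here the $R_t$ are rational
functions of $z$, by (\ref{wrec}). For $a\in\mathbb C$ let $o_t(a)$ be
the order of $R_t$ at $a$, so that
$de_t/dz=\sum_ao_t(a)/(z-a)$. By (A3) no nontrivial real combination
of these derivatives vanishes. The integer vectors
$(o_2(a),\ldots,o_T(a))$ therefore generate a lattice $\mathcal L$ of
rank $T-1$.

Suppose that a polynomial $\Phi(z,e_2,\ldots,e_T)$ vanishes for all
$\al$, and fix $z_0>0$. By analytic continuation along loops around
the zeros and poles of the $R_t$, the polynomial $\Phi(z_0,\cdot)$
vanishes on a translate of $2\pi\mathrm i\mathcal L$, and so it is
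zero. As $z_0$ is arbitrary, $\Phi=0$. Up to sign, the functions
$\psi_{s,S}/\kappa$ are distinct monomials in $z,e_2,\ldots,e_T$. They
are thus linearly independent, and by analyticity they are so on $J$.

By continuity and compactness, the matrix $\b G$ of the functions
$\psi_{s,S}(\cdot;\bar{\bth})$ has a uniformly bounded inverse for
$\de$ near 1, $\bar{\bth}$ near $\bth$ and $(\b X,y_0)$ in the
support.

\item[(c)] {\em Changing the parameter.} Let $0<\eps<1$. Every
function on $\{0,1\}^{T-1}$ has a unique expression $\sum_Sb_Sy_S$.
Give it the norm
\[
\Big\|\sum_Sb_Sy_S\Big\|_\eps=\sum_S|b_S|\,\eps^{-|S|}.
\]
This norm is submultiplicative, because $y_Sy_{S'}=y_{S\cup S'}$ and
$|S\cup S'|\leq|S|+|S'|$. By (a), $\|M_s\|_\eps\leq C$.

On the set $\{y_+=s\}$ substitute $y_T=s-\sum_{t<T}y_t$. The elements
of $\b u(\b y)$ then become polynomials in $y_1,\ldots,y_{T-1}$ with
bounded coefficients. Those which multiply $\bbe$ have degree at most
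1, and the last has degree at most 2. If $T\leq3$, the last can also
be taken of degree at most 1. Indeed, either $s\leq1$, in which case
$y_ty_{t+1}=0$ for $1\leq t<T$, or $s\geq T-1$, in which case
$y_ty_{t+1}=y_t+y_{t+1}-1$.

So, for $\bar{\bth}\in B_\de(k_1)$, the function
$\b u(\b y)\tr(\bth-\bar{\bth})$ agrees on $\{y_+=s\}$ with a
polynomial $\Lambda_s$ such that
\[
\|\Lambda_s\|_\eps\leq C\left(\frac{\|\bar{\bbe}-\bbe\|}\eps
+\frac{|\bar\ga-\ga|}{\eps^r}\right)\leq Ck_1.
\]
Define numbers $\bar\mu_{s,S}$ by
$\exp(\Lambda_s)M_s=\sum_S\eps^{|S|}\bar\mu_{s,S}y_S$. For
$k_1\leq1/2$, submultiplicativity gives
\begin{align*}
\sum_S|\bar\mu_{s,S}-\mu_{s,S}(\bth)|
&=\|[\exp(\Lambda_s)-1]M_s\|_\eps\\
&\leq[\exp(\|\Lambda_s\|_\eps)-1]\,\|M_s\|_\eps\leq Ck_1.
\end{align*}

\item[(d)] {\em Changing the heterogeneity distribution.} Apply
(\ref{pert}) to the functions $\psi_{s,S}(\cdot;\bar{\bth})$, with
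$b_{s,S}=\bar\mu_{s,S}-\mu_{s,S}(\bar{\bth})$. By (a), (b) and (c),
$|g|\leq Ck_1$ when $k_1$ and $\eps$ are small. Choose $k_1$ so that
$Ck_1\leq\lambda/2$, and let $d\bar F=dF+g\,d\al$. This is a
nonnegative measure, at least $\lambda/2$ times Lebesgue measure on
$J$, and $\int\psi_{s,S}(\al;\bar{\bth})d\bar F=\bar\mu_{s,S}$. By
(\ref{expand}), the pair $(\bar{\bth},\bar F)$ assigns to $\b y$ the
mass
\[
\exp[\b u(\b y)\tr\bar{\bth}]\exp[\Lambda_{y_+}(\b y)]M_{y_+}(\b y)
=P(\b y).
\]
Summing over $\b y$ shows that $\bar F$ has mass 1. This proves (ii).
\end{enumerate}

\item ({\em Validity of (A3)}) Let $\de=1$, so that $w_T=a_Tz$ and
$w_t=a_tzR_{t+1}$. We have to exclude a nontrivial real relation
$\sum_{t\geq2}n_t\log R_t=\mbox{constant}$ on $z>0$.

Suppose that $T\leq4$. Each $R_t$ equals 1 at $z=0$ and $c\neq1$ at
$z=\infty$, so it is not constant. This settles $T=2$. At a zero or
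pole of $R_{t+1}$, $R_t$ equals 1 or $c$. Hence $R_{T-1}$ has a zero
at which the other functions in the relation are finite and nonzero,
and differentiating the relation shows that $n_{T-1}=0$. This settles
$T=3$. For $T=4$, the limits at 0 and $\infty$ give $n_2+n_4=0$. A
nontrivial relation would then give $R_2=R_4$, hence $w_2=w_4$, and
$R_3$ would be constant.

Suppose that $\ga<0$, so that $c<1$. We claim that there are
$z_T<\cdots<z_2<0$ such that $R_t$ is finite and positive on
$(z_t,\infty)$ and tends to $+\infty$ as $z\downarrow z_t$. For $t=T$
take $z_T=-1/a_T$. If the claim holds for $t+1$, then $w_t$ is
continuous on $(z_{t+1},\infty)$, is nonnegative for $z\geq0$ and
tends to $-\infty$ at $z_{t+1}$. Let $z_t$ be the largest point of
this interval at which $w_t=-1$. To its right, $1+w_t>0$ and
$1+cw_t>1-c>0$, which proves the claim. If $s$ is the smallest index
with $n_s\neq0$, the relation extends analytically to $(z_s,\infty)$.
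Exactly one of its terms is unbounded near $z_s$, a contradiction.

Finally, fix $T$, $\b X$ and $\bbe$. The Wronskian of
$De_2,\ldots,De_T$ is a rational function of $z$ and $c^{1/2}$, whose
denominator is positive for positive arguments. Analytic functions are
linearly independent if and only if their Wronskian is not identically
zero. By the case $\ga<0$, the numerator is a nonzero polynomial. It
can therefore vanish identically in $z$ for only finitely many $c$.
Taking the union over a finite support completes the proof.
\end{itemize}\vspace*{0.3cm}

\noindent{\sc Proof of Theorem 6.} All the bounds below have the
uniformity claimed in the Theorem. Let $Q(\bar{\bth})$ be the expected
logarithm of (\ref{cond}), evaluated at $\bar{\bth}$, when the data
come from (\ref{main}). It is concave, and minus its Hessian is the
expected conditional variance of $\b u$ under (\ref{cond}).

Let $\|\bar{\bth}-\bth\|\leq1$. Given $y_+=1$, each configuration has
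probability at least some $\pi_0>0$ under (\ref{cond}), so the
conditional variance is at least $\pi_0^2\sum_{t<T}\b d_t\b d_t\tr$.
By (A1), the probability that $y_+=1$ given $(\b X,y_0)$ is bounded
away from zero. By (A2), minus the Hessian is then at least a fixed
positive multiple of the identity on this ball.

By (\ref{main}), the ratio between the true probability of $\b y$
given $(\b X,y_0,y_+)$ and (\ref{cond}) at $\bth$ lies between
$\exp(-\eps T|\ga|)$ and $\exp(\eps T|\ga|)$. Since $\b u$ is bounded,
the gradient of $Q$ at $\bth$ is $O(\eps)$. Thus, on the ball,
\[
Q(\bar{\bth})\leq Q(\bth)+C\eps\|\bar{\bth}-\bth\|
-\|\bar{\bth}-\bth\|^2/C.
\]
For small $\eps$, concavity implies that $Q$ has a unique maximizer
$\bth^*$, and that $\|\bth^*-\bth\|=O(\eps)$. The maximizers of
concave criteria which converge pointwise in probability to a function
with a unique maximizer converge in probability to that point (Newey
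\& McFadden, 1994, Theorem 2.7). Hence
$\mathrm{plim}\,\hat{\bth}=\bth^*$.

As $\b u$ is bounded, the law of large numbers and (\ref{main}) give
\[
\mathrm{plim}\,W_j=E[\kappa\exp(2\al)\exp(U_j)],\qquad
U_j=\b u(\b y^{(j)})\tr(\bth-\bth^*)-\eps Z_j,
\]
where $E$ is over $(\al,\b X,y_0)$ and $|U_j|\leq C\eps$. Apply
(\ref{hoef}) to the joint law of $(\al,\b X,y_0)$ reweighted by
$\kappa\exp(2\al)$. By (\ref{balance}),
$U_1+U_2-U_3-U_4=2(\ga-\ga^*)$, and therefore
\[
\mathrm{plim}\,\check\ga=\ga^*+(\ga-\ga^*)+O(\eps^2)=\ga+O(\eps^2).
\]\vspace*{0.1cm}

\noindent{\sc Proof of Theorem 7.} We use the theorem of Borel (1897):
if $g_1,\ldots,g_N$ are entire functions and no difference $g_j-g_l$,
$j\neq l$, is constant, then $\exp(g_1),\ldots,\exp(g_N)$ are linearly
independent over $\mathbb C$. For each $\al$, the last term of
(\ref{stat}) is a Gaussian convolution of a bounded function,
evaluated at $\phi x$. Hence $h(\al,\cdot)$ extends to an entire
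function.

We first show that $h(\al,\cdot)-h(\bar\al,\cdot)$ is not constant
when $\al\neq\bar\al$. If it were equal to a constant $d$,
(\ref{stat}) would give
\[
d-(\al-\bar\al)=\de E[\Delta(\phi x+\sigma\xi)],\qquad
\Delta(x)=f[h(\bar\al,x)+d]-f[h(\bar\al,x)].
\]
Since $\be\neq0$ and $f$ has finite limits at $\pm\infty$, the bounded
function $\Delta$ tends to 0 as $|x|\to\infty$. Since $\phi\neq0$,
letting $x\to\infty$ shows that both sides are zero, so that
$d=\al-\bar\al\neq0$. But $f$ is strictly monotone because $\ga\neq0$.
Thus $\Delta$ is everywhere positive or everywhere negative, and its
expectation cannot be zero.

The functions $h(\al,\cdot)$ therefore give uncountably many classes
modulo constants. A vector space of finite dimension over $\mathbb Q$
is countable. We can thus choose one value $\al_{\tilde{\b y}}$ for
each $\tilde{\b y}\in\{0,1\}^T$, in such a way that the functions
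$h(\al_{\tilde{\b y}},\cdot)$ are linearly independent over
$\mathbb Q$ modulo constants. By Borel's theorem, distinct monomials
in their exponentials are linearly independent. Products of linearly
independent families in separate variables are again linearly
independent. It follows that the $T2^T$ functions
\[
w_{\tilde{\b y},t}=\exp[h(\al_{\tilde{\b y}},x_t)]
\]
of $(x_1,\ldots,x_T)$ satisfy no nonzero polynomial equation.

Consider the square matrix whose entry $(\tilde{\b y},\b y)$ is the
probability of $\b y$ given $\al_{\tilde{\b y}}$, that is,
\[
\prod_t\frac{(c^{y_{t-1}}w_{\tilde{\b y},t})^{y_t}}
{1+c^{y_{t-1}}w_{\tilde{\b y},t}}.
\]
Regard the $w_{\tilde{\b y},t}$ for a moment as free variables. If
$w_{\tilde{\b y},t}$ tends to $\infty$ when $\tilde y_t=1$ and to 0
otherwise, the matrix tends to the identity. Its determinant is
therefore a nonzero rational function of these variables. After
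substitution it is a real analytic function of $(x_1,\ldots,x_T)$
which is not identically zero, and so it vanishes only on a null set.
Outside that set the matrix is nonsingular, and every moment function
is zero.

\section*{References}
{\small\begin{description}
\item Aguirregabiria, V., Gu, J. and Luo, Y. (2021): ``Sufficient
statistics for unobserved heterogeneity in structural dynamic logit
models'', {\em Journal of Econometrics}, 223, 280--311.
\item Bartolucci, F. and Nigro, V. (2007): ``Approximate conditional
inference for panel logit models allowing for state dependence and
unobserved heterogeneity'', arXiv:math/0702774.
\item Bartolucci, F. and Nigro, V. (2010): ``A dynamic model for
binary panel data with unobserved heterogeneity admitting a
$\sqrt n$-consistent conditional estimator'', {\em Econometrica}, 78,
719--733.
\item Bartolucci, F. and Nigro, V. (2012): ``Pseudo conditional
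maximum likelihood estimation of the dynamic logit model for binary
panel data'', {\em Journal of Econometrics}, 170, 102--116.
\item Bonhomme, S. (2012): ``Functional differencing'',
{\em Econometrica}, 80, 1337--1385.
\item Bonhomme, S., Dano, K. and Graham, B. S. (2023):
``Identification in a binary choice panel data model with a
predetermined covariate'', arXiv:2301.05733.
\item Borel, E. (1897): ``Sur les z\'eros des fonctions enti\`eres'',
{\em Acta Mathematica}, 20, 357--396.
\item Chamberlain, G. (1985): ``Heterogeneity, omitted variable bias,
and duration dependence'', in {\em Longitudinal Analysis of Labor
Market Data}, Ed. Heckman J. J. and Singer B. Cambridge: Cambridge
University Press.
\item Chamberlain, G. (2010): ``Binary response models for panel data:
identification and information'', {\em Econometrica}, 78, 159--168.
\item Dano, K. (2023): ``Transition probabilities and moment
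restrictions in dynamic fixed effects logit models'',
arXiv:2303.00083.
\item Dano, K., Honor\'e, B. E. and Weidner, M. (2026): ``Dynamic
panel multinomial logit models'', arXiv:2610.17104.
\item Dobronyi, C., Gu, J., Kim, K. and Russell, T. M. (2026):
``Identification of dynamic panel logit models with fixed effects'',
arXiv:2104.04590.
\item Fosgerau, M., Frejinger, E. and Karlstr\"om, A. (2013): ``A link
based network route choice model with unrestricted choice set'',
{\em Transportation Research Part B}, 56, 70--80.
\item Heckman, J. J. (1981): ``Heterogeneity and state dependence'',
in {\em Studies in Labor Markets}, Ed. Rosen S. Chicago: University of
Chicago Press.
\item Hoeffding, W. (1963): ``Probability inequalities for sums of
bounded random variables'', {\em Journal of the American Statistical
Association}, 58, 13--30.
\item Honor\'e, B. E. and Kyriazidou, E. (2000): ``Panel data discrete
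choice models with lagged dependent variables'', {\em Econometrica},
68, 839--874.
\item Honor\'e, B. E. and Weidner, M. (2025): ``Moment conditions for
dynamic panel logit models with fixed effects'', {\em Review of
Economic Studies}; arXiv:2005.05942.
\item Kitazawa, Y. (2022): ``Transformations and moment conditions for
dynamic fixed effects logit models'', {\em Journal of Econometrics},
229, 350--362.
\item Kruiniger, H. (2020): ``Further results on the estimation of
dynamic panel logit models with fixed effects'', arXiv:2010.03382.
\item Newey, W. K. and McFadden, D. L. (1994): ``Large sample
estimation and hypothesis testing'', in {\em Handbook of
Econometrics}, Vol. 4, Ed. Engle R. F. and McFadden D. L. Amsterdam:
North-Holland.
\item Rosenlicht, M. (1972): ``Integration in finite terms'',
{\em American Mathematical Monthly}, 79, 963--972.
\item Rust, J. (1987): ``Optimal replacement of GMC bus engines: an
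empirical model of Harold Zurcher'', {\em Econometrica}, 55,
999--1033.
\end{description}}

\end{document}
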